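\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\allowdisplaybreaks

\title{A Short Proof of the Coordination Capacity Theorem for Classical-Quantum Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nator and Pereg determined the rates of classical communication and common randomness that two nodes need in order to simulate many copies of a finite-dimensional classical-quantum state, with vanishing error in trace norm. We give a short proof of their theorem, including its cardinality bound and the quantum resolvability theorem on which it rests. Resolvability is obtained from a variance computation and the monotonicity of eigenvalues. No gentle measurement, operator Chernoff bound, pinching, interpolation, or quantum hypothesis testing is needed. The converse and the cardinality bound are read off a single compact convex set. The same proof covers the no-communication and broadcast networks.
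\end{abstract}

\section{Introduction}
Distant parties often need to produce correlated outputs, rather than to exchange messages. Cuff, Permuter, and Cover \cite{CPC} developed the theory of this task for classical networks, under the name of coordination. In its strong form, the entire block of outputs must be nearly indistinguishable from independent copies of a target distribution. For two nodes without common randomness (CR), the cost is Wyner's common information \cite{Wyner}. The full tradeoff between communication and CR was found by Cuff \cite{Cuff} and by Bennett et al.\ \cite{BDHSW}.

Hayashi \cite{HayashiBook} extended Wyner's result to separable quantum states, and George et al.\ \cite{GHC} gave one-shot versions. Nator and Pereg \cite{NP} determined the tradeoff for a classical-quantum (c-q) target state. They also treated a network without communication and a broadcast network (see also \cite{NPjournal,NPsurvey}).

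The quantum difficulty in their direct part lies in a cited result, the resolvability or soft-covering theorem. It states that a random codebook of rate above the Holevo information reproduces the average state of an ensemble. Several proofs are known. The method of Ahlswede and Winter \cite{AW}, presented in \cite[Chap.~17]{Wilde}, combines two layers of typical projectors, the gentle measurement lemma, and an operator Chernoff bound. The projectors and gentle measurement also appear in the recent proofs of \cite{TW} and \cite[App.~A]{BGSS}. Other arguments use pinching \cite{HayashiBook,SGC}, complex interpolation and sandwiched R\'enyi information \cite{CG}, or an operator layer cake theorem \cite{CGHHL}. Ogawa \cite{Ogawa} gives a short second-moment proof, which requires the Datta--Renner smoothing lemma and then appeals to quantum hypothesis testing to identify the rate. These tools are needed there because the states of the ensemble need not commute with one another or with their average.

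In this paper, we prove the three capacity theorems of \cite{NP}, for finite alphabets and finite dimensions as in that work, without these tools. The key is that the trace distance can be bounded from one side. A state $\rho$ minus a positive operator is at most $\rho$, so its eigenvalues are dominated by those of $\rho$, whatever the eigenvectors are. Hence the codeword states never have to be projected onto the typical subspace of their average. What is left is a variance computation and the scalar law of large numbers. In the converse, one convex hull takes care of time sharing, the cardinality bound, and the passage to the limit.

The ingredients have earlier sources. The code is Cuff's likelihood encoder \cite{Cuff}, analyzed as in \cite{Cuff,NP}. Truncation followed by a variance bound is the usual proof of classical resolvability \cite{Hayashi06,Cuff}. The eigenvalue comparison was used by Coles, Cerezo, and Cincio \cite{CCC} to bound the trace distance by the Hilbert--Schmidt distance when one state has low rank. We use a version with a spectral tail. The convex hull goes back to Witsenhausen and Wyner \cite{WW}, and the entropy bounds in the converse are those of \cite{Cuff,NP}. Our contribution is the resulting proof, and mainly the derivation of Lemma~\ref{lem:sampling}, which we have not seen elsewhere.

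\section{Problem Definitions}
We recall the three models of \cite{NP}. Throughout, alphabets are finite, Hilbert spaces are finite-dimensional, rates are nonnegative, and logarithms are to base 2. A probability mass function (PMF) is identified with the corresponding diagonal state. We write $H(\rho)=-\Tr\rho\log\rho$ and $I(A;B)_\rho=H(\rho_A)+H(\rho_B)-H(\rho_{AB})$. The eigenvalues of a Hermitian operator $G$ are $\lambda_1(G)\geq\lambda_2(G)\geq\cdots$, and $\Tr G_+$ is the sum of the positive ones. At block length $n$, we set $M_0=\lceil 2^{nR_0}\rceil$ and $M_1=\lceil 2^{nR_1}\rceil$, and write $[M]=\{1,\dots,M\}$.

\subsection{Two-Node Network}
The target is a c-q state $\omega_{XB}=\sum_x p_X(x)\proj{x}\otimes\omega_B^x$. Alice observes $x^n\sim p_X^n$, and shares with Bob an independent uniform index $j\in[M_0]$. A code is given by a conditional PMF $F(i|x^n,j)$ on $[M_1]$ and by states $\mathcal{D}(i,j)$ on $B^n$. Alice draws $i$ from $F$ and sends it to Bob, who prepares $\mathcal{D}(i,j)$. The output is
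\begin{align}
\widehat\rho=\frac{1}{M_0}\sum_{j,x^n}p_X^n(x^n)\proj{x^n}\otimes\sum_i F(i|x^n,j)\,\mathcal{D}(i,j)\,.
\label{eq:output}
\end{align}

\begin{definition}
\label{def:region}
A pair $(R_0,R_1)$ is achievable if there are codes, one for each $n$, with $\norm{\widehat\rho-\omega^{\otimes n}}_1\to0$. The region $\mathcal{R}_{\text{2-node}}(\omega)$ consists of the achievable pairs and their limits.
\end{definition}

\subsection{No-Communication Network}
The target is a state $\omega_{ABC}$. Three users see a uniform index $j\in[M_0]$, and each prepares a local state. The output on $A^nB^nC^n$ is
\begin{align*}
\widehat\rho=\frac1{M_0}\sum_j\mathcal{T}^{(1)}(j)\otimes\mathcal{T}^{(2)}(j)\otimes\mathcal{T}^{(3)}(j)\,.
\end{align*}
The capacity $\mathsf{C}_{\text{NC}}(\omega)$ is the infimum of the rates $R_0$ at which $\norm{\widehat\rho-\omega^{\otimes n}}_1\to0$ is possible, where $\inf\emptyset=+\infty$.

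\subsection{Broadcast Network}
The target is a state $\omega_{XB_1B_2}$ with $X$ classical. Two receivers learn $(i,j)$ and act separately. Thus the output is \eqref{eq:output} with $\mathcal{D}(i,j)=\mathcal{D}^{(1)}(i,j)\otimes\mathcal{D}^{(2)}(i,j)$, where $\mathcal{D}^{(\ell)}(i,j)$ is a state on $B_\ell^n$. Applying Definition~\ref{def:region} to these codes gives the region $\mathcal{R}_{\text{BC}}(\omega)$.

\section{Results}
The statements in this section are those of Nator and Pereg \cite{NP}.

\subsection{Two-Node Network}
Let $d=\dim\mathcal{H}_B$. Denote by $\mathscr{S}_{\text{2-node}}(\omega)$ the set of states
\begin{align}
\sigma_{UXB}=\sum_{u\in\mathcal{U}}p_U(u)\proj{u}\otimes p_{X|U=u}\otimes\theta_B^u
\label{eq:sigma}
\end{align}
with $\sigma_{XB}=\omega_{XB}$ and $|\mathcal{U}|\leq|\mathcal{X}|^2d^2+1$.

\begin{theorem}
\label{thm:two}
For every c-q state $\omega_{XB}$,
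\begin{align}
\mathcal{R}_{\text{2-node}}(\omega)=\bigcup_{\sigma\in\mathscr{S}_{\text{2-node}}(\omega)}
\left\{(R_0,R_1)\in\mathbb{R}_{\geq0}^2:
\begin{array}{rl}
R_1&\geq I(X;U)_\sigma\\
R_0+R_1&\geq I(XB;U)_\sigma
\end{array}\right\}.
\label{eq:region}
\end{align}
\end{theorem}

We prove this in Section~\ref{sec:two}. Since $I(XB;U)_\sigma\geq I(X;U)_\sigma$, the two ends of the tradeoff are as follows.

\begin{corollary}
The least $R_1$ in the region is $\min_\sigma I(XB;U)_\sigma$ when $R_0=0$, and $\min_\sigma I(X;U)_\sigma$ when $R_0$ is unrestricted. Both minima are over $\mathscr{S}_{\text{2-node}}(\omega)$.
\end{corollary}

\begin{remark}
In the arXiv version of \cite{NP}, the first constraint is printed as $R_0\geq I(X;U)_\sigma$, both here and in the broadcast theorem. This is a misprint, as Eqs.~(17) and (39) and the corollaries there show. Read literally, it would let Bob copy a uniform source bit at $(R_0,R_1)=(1,0)$.
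\end{remark}

\subsection{No-Communication Network}
Denote by $\mathscr{S}_{\text{NC}}(\omega)$ the set of states $\sigma_{UABC}=\sum_u p_U(u)\proj{u}\otimes\theta_A^u\otimes\theta_B^u\otimes\theta_C^u$ with $\mathcal{U}$ finite and $\sigma_{ABC}=\omega_{ABC}$.

\begin{theorem}
\label{thm:nc}
For every state $\omega_{ABC}$,
\begin{align*}
\mathsf{C}_{\text{NC}}(\omega)=\inf_{\sigma\in\mathscr{S}_{\text{NC}}(\omega)}I(ABC;U)_\sigma\,.
\end{align*}
\end{theorem}

\subsection{Broadcast Network}
Denote by $\mathscr{S}_{\text{BC}}(\omega)$ the set of states \eqref{eq:sigma} with $\mathcal{U}$ finite, $B=B_1B_2$, $\theta_B^u=\theta_{B_1}^u\otimes\theta_{B_2}^u$, and $\sigma_{XB_1B_2}=\omega_{XB_1B_2}$.

\begin{theorem}
\label{thm:bc}
For every state $\omega_{XB_1B_2}$ with $X$ classical,
\begin{align*}
\mathcal{R}_{\text{BC}}(\omega)=\bigcup_{\sigma\in\mathscr{S}_{\text{BC}}(\omega)}
\left\{(R_0,R_1)\in\mathbb{R}_{\geq0}^2:
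\begin{array}{rl}
R_1&\geq I(X;U)_\sigma\\
R_0+R_1&\geq I(XB_1B_2;U)_\sigma
\end{array}\right\}.
\end{align*}
\end{theorem}

\section{Two-Node Analysis}
\label{sec:two}
Besides the weak law of large numbers, we use the following textbook facts.
\begin{itemize}
\item \emph{Trace norm} \cite[Chap.~9]{Wilde}. For Hermitian $G$, we have $\Tr G_+=\max_{0\leq T\leq\mathbf{1}}\Tr(TG)$, which equals $\frac12\norm{G}_1$ if $\Tr G=0$. A partial trace does not increase the trace norm.
\item \emph{Weyl monotonicity.} If $G\leq G'$, then $\lambda_y(G)\leq\lambda_y(G')$ for every $y$. Indeed, the span of the first $y$ eigenvectors of $G$ contains a unit vector $\psi$ orthogonal to the first $y-1$ eigenvectors of $G'$, and $\lambda_y(G)\leq\langle\psi|G|\psi\rangle\leq\langle\psi|G'|\psi\rangle\leq\lambda_y(G')$.
\item \emph{Entropy} \cite[Chap.~11]{Wilde}. Entropy is subadditive. The entropy of a mixture of $M$ states exceeds their average entropy by at most $\log M$. In dimension $D$, the Fannes--Audenaert inequality gives $|H(\rho)-H(\rho')|\leq\norm{\rho-\rho'}_1\log D+1$.
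\item \emph{Carath\'eodory's theorem} \cite[Sec.~17]{Rockafellar}. In a real affine space of dimension $N$, the convex hull of a compact set is compact, and each of its points is a mixture of at most $N+1$ points of the set.
\end{itemize}

We begin with the estimate that gives resolvability.

\begin{lemma}
\label{lem:sampling}
Let $\{p(v),\rho^v\}$ be an ensemble with average $\rho$. Draw $V_1,\dots,V_M$ independently from $p$, and let $\bar\rho=\frac1M\sum_s\rho^{V_s}$. For all $a,b>0$,
\begin{align}
\frac12\,\E\norm{\rho-\bar\rho}_1\leq\alpha+\beta+\sqrt{\frac{b}{aM}}\,,
\label{eq:oneshot}
\end{align}
where
\begin{align*}
\alpha=\sum_{y:\,\lambda_y(\rho)<a}\lambda_y(\rho)\,,\qquad
\beta=\sum_v p(v)\sum_{y:\,\lambda_y(\rho^v)>b}\lambda_y(\rho^v)\,.
\end{align*}
\end{lemma}

\begin{proof}
Obtain $\tau^v$ from $\rho^v$ by setting the eigenvalues above $b$ to zero. Put $\tau=\sum_vp(v)\tau^v$ and $\Delta=\tau-\frac1M\sum_s\tau^{V_s}$. Since $0\leq\tau^v\leq\rho^v$,
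\begin{align*}
\rho-\bar\rho\leq(\rho-\tau)+\Delta\qquad\text{and}\qquad\Delta\leq\rho\,.
\end{align*}
The operator $\rho-\tau$ is positive with trace $\beta$, so the first inequality gives
\begin{align}
\frac12\norm{\rho-\bar\rho}_1=\max_{0\leq T\leq\mathbf{1}}\Tr[T(\rho-\bar\rho)]\leq\beta+\Tr\Delta_+\,.
\label{eq:onesided}
\end{align}
The second gives $\lambda_y(\Delta)\leq\lambda_y(\rho)$, by Weyl monotonicity. Hence the indices with $\lambda_y(\rho)<a$ contribute at most $\alpha$ to $\Tr\Delta_+$. There are at most $1/a$ other indices, so by the Cauchy--Schwarz inequality,
\begin{align}
\Tr\Delta_+\leq\alpha+\sqrt{\Tr(\Delta^2)/a}\,.
\label{eq:weyl}
\end{align}
Finally, $\Delta$ is an average of $M$ i.i.d.\ operators of mean zero, so
\begin{align}
\E\Tr(\Delta^2)=\frac1M\Big(\E\Tr\big[(\tau^{V_1})^2\big]-\Tr(\tau^2)\Big)\leq\frac bM\,.
\label{eq:variance}
\end{align}
Combine \eqref{eq:onesided}--\eqref{eq:variance}, using the concavity of the square root.
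\end{proof}

Both $\alpha$ and $\beta$ are classical tail probabilities, so the known resolvability theorem \cite{AW,HayashiBook} follows at once.

\begin{corollary}[Quantum resolvability]
\label{cor:res}
Let $\{p(u),\rho^u\}$ be an ensemble with average $\rho$. Put $\bar H=\sum_up(u)H(\rho^u)$ and fix $R>H(\rho)-\bar H$. If $M\geq2^{nR}$ words $u^n(s)$ are drawn independently from $p^n$, then
\begin{align*}
\E\norm{\rho^{\otimes n}-\frac1M\sum_{s=1}^M\bigotimes_{k=1}^n\rho^{u_k(s)}}_1\to0\qquad\text{as }n\to\infty\,.
\end{align*}
\end{corollary}

\begin{proof}
Write $R=H(\rho)-\bar H+3\delta$. Apply Lemma~\ref{lem:sampling} to the $n$-fold product ensemble, with $a=2^{-n(H(\rho)+\delta)}$ and $b=2^{-n(\bar H-\delta)}$. Then $b/(aM)\leq2^{-n\delta}$. Eigenvalues multiply under tensor products, so
\begin{align*}
\alpha=\Pr\Big\{-\frac1n\sum_k\log\lambda_{Y_k}(\rho)>H(\rho)+\delta\Big\},\qquad
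\beta=\Pr\Big\{-\frac1n\sum_k\log\lambda_{Z_k}(\rho^{U_k})<\bar H-\delta\Big\},
\end{align*}
where the $Y_k$ are i.i.d.\ with PMF $\lambda_y(\rho)$, and the pairs $(U_k,Z_k)$ are i.i.d.\ with PMF $p(u)\lambda_z(\rho^u)$. The two averages have means $H(\rho)$ and $\bar H$, respectively. Thus $\alpha,\beta\to0$ by the law of large numbers.
\end{proof}

To avoid repeating the proof for the other networks, we allow Bob's system to consist of $m$ separately prepared parts, $B=B_1\cdots B_m$. That is, each $\mathcal{D}(i,j)$ must be a product across $B_1^n,\dots,B_m^n$. Theorem~\ref{thm:two} is the case $m=1$. Let $\mathscr{P}$ be the set of states $q_X\otimes\theta_{B_1}\otimes\cdots\otimes\theta_{B_m}$, where $q_X$ is a PMF. By an \emph{extension} of $\omega$, we mean a state \eqref{eq:sigma} with $\mathcal{U}$ finite, $\sigma_{XB}=\omega$, and $p_{X|U=u}\otimes\theta_B^u\in\mathscr{P}$ for every $u$.

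\subsection{Achievability proof}
\label{sec:direct}
Fix an extension $\sigma$. Since the capacity region is closed, it suffices to treat rates with $R_1>I(X;U)_\sigma$ and $R_0+R_1>I(XB;U)_\sigma$.

\textbf{Codebook:}
Draw words $u^n(i,j)$ independently from $p_U^n$, for $(i,j)\in[M_1]\times[M_0]$. Define PMFs on $\mathcal{X}^n$ by
\begin{align*}
q_{ij}=p_{X|U}^n(\,\cdot\,|u^n(i,j))\,,\qquad q_j=\frac1{M_1}\sum_iq_{ij}\,.
\end{align*}

\textbf{Encoder:}
Alice uses Bayes' rule. That is, $F$ is any conditional PMF with $q_j(x^n)F(i|x^n,j)=q_{ij}(x^n)/M_1$.

\textbf{Decoder:}
Bob prepares $\mathcal{D}(i,j)=\bigotimes_k\theta_B^{u_k(i,j)}$, which is a product across his $m$ parts.

\textbf{Error analysis:}
Replacing the weight $p_X^n(x^n)$ in \eqref{eq:output} by $q_j(x^n)$ turns $\widehat\rho$ into
\begin{align*}
\bar\sigma=\frac1{M_0M_1}\sum_{i,j}q_{ij}\otimes\mathcal{D}(i,j)\,.
\end{align*}
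Each weight multiplies a state, which has trace norm one. Hence, by the triangle inequality,
\begin{align}
\E\norm{\widehat\rho-\omega^{\otimes n}}_1\leq\frac1{M_0}\sum_j\E\norm{p_X^n-q_j}_1+\E\norm{\bar\sigma-\omega^{\otimes n}}_1\,.
\label{eq:error}
\end{align}
The terms of the sum over $j$ are all equal. They tend to zero by Corollary~\ref{cor:res}, applied to the ensemble $\{p_U(u),p_{X|U=u}\}$ at rate $R_1>I(X;U)_\sigma$. The last term tends to zero by the same corollary, applied to $\{p_U(u),p_{X|U=u}\otimes\theta_B^u\}$ at rate $R_0+R_1>I(XB;U)_\sigma$. For each $n$, choose a codebook whose error is at most the mean. \qed

\subsection{Converse proof}
\label{sec:converse}
Consider the compact convex set
\begin{align*}
\mathcal{K}=\conv\{\Phi(\pi):\pi\in\mathscr{P}\}\,,\qquad\Phi(\pi)=\big(\pi,\,H(\pi_X),\,H(\pi)\big)\,.
\end{align*}
The c-q states have affine dimension $|\mathcal{X}|d^2-1$. Thus $\mathcal{K}$ has dimension at most $|\mathcal{X}|d^2+1$, and at most $d^2$ if $|\mathcal{X}|=1$, since then $H(\pi_X)=0$. In either case, its dimension is at most $|\mathcal{X}|^2d^2$. By Carath\'eodory's theorem, a point $(\omega,h,g)\in\mathcal{K}$ can be written as $\sum_up_U(u)\Phi(\pi^u)$ with $|\mathcal{U}|\leq|\mathcal{X}|^2d^2+1$. The extension $\sigma=\sum_up_U(u)\proj{u}\otimes\pi^u$ then has $I(X;U)_\sigma=H(p_X)-h$ and $I(XB;U)_\sigma=H(\omega)-g$. It therefore suffices to show that every pair in the capacity region satisfies
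\begin{align}
R_1\geq H(p_X)-h\,,\qquad R_0+R_1\geq H(\omega)-g\qquad\text{for some }(\omega,h,g)\in\mathcal{K}\,.
\label{eq:goal}
\end{align}
Since $\mathcal{K}$ is compact, \eqref{eq:goal} defines a closed set of pairs, and we may assume that $(R_0,R_1)$ is achievable.

Take codes with $\varepsilon_n=\norm{\widehat\rho-\omega^{\otimes n}}_1\to0$. Let $P$ be the joint PMF of the source, the message, and the CR. Then
\begin{align*}
\widehat\rho=\sum_{i,j}P(i,j)\,\pi^{ij}\,,\qquad\pi^{ij}=P_{X^n|i,j}\otimes\mathcal{D}(i,j)\,,
\end{align*}
where pairs of probability zero are omitted. The marginal $\pi^{ij}_k$ of $\pi^{ij}$ at position $k$ lies in $\mathscr{P}$, even if $\mathcal{D}(i,j)$ is entangled across positions. Therefore,
\begin{align*}
(\omega_n,h_n,g_n):=\frac1n\sum_{k=1}^n\sum_{i,j}P(i,j)\,\Phi(\pi_k^{ij})\in\mathcal{K}\,.
\end{align*}
Here $\omega_n$ is the average of the one-position marginals of $\widehat\rho$, so $\norm{\omega_n-\omega}_1\leq\varepsilon_n$.

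The source is independent of the CR. Hence, for each $j$, the PMF $p_X^n=\sum_iP(i|j)P_{X^n|i,j}$ is a mixture of at most $M_1$ PMFs. Likewise, $\widehat\rho$ is a mixture of at most $M_0M_1$ states. The bound on the entropy of a mixture, followed by subadditivity, gives
\begin{align}
nH(p_X)&\leq\log M_1+\sum_{i,j}P(i,j)H(P_{X^n|i,j})\leq\log M_1+nh_n\,,
\label{eq:c1}\\
H(\widehat\rho)&\leq\log(M_0M_1)+\sum_{i,j}P(i,j)H(\pi^{ij})\leq\log(M_0M_1)+ng_n\,.
\label{eq:c2}
\end{align}
By the Fannes--Audenaert inequality, $|\frac1nH(\widehat\rho)-H(\omega)|\leq\varepsilon_n\log(|\mathcal{X}|d)+\frac1n\to0$. By compactness, a subsequence of $(\omega_n,h_n,g_n)$ converges to a point $(\omega,h,g)\in\mathcal{K}$. Dividing \eqref{eq:c1} and \eqref{eq:c2} by $n$ and passing to this limit yields \eqref{eq:goal}. With $m=1$, this completes the proof of Theorem~\ref{thm:two}. \qed

\section{No-Communication Network Analysis}
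In Section~\ref{sec:two}, take $|\mathcal{X}|=1$, $R_1=0$, and $m=3$, with the three users as the parts. The codes are then exactly the no-communication codes, and the extensions form the set $\mathscr{S}_{\text{NC}}(\omega)$. The sum over $j$ in \eqref{eq:error} is identically zero, so no condition on $R_1$ is needed, and every $R_0>I(ABC;U)_\sigma$ is achievable. Conversely, for any achievable $R_0$, Subsection~\ref{sec:converse} produces an extension with $R_0\geq I(ABC;U)_\sigma$. In particular, no rate is achievable if $\mathscr{S}_{\text{NC}}(\omega)$ is empty. This proves Theorem~\ref{thm:nc}. \qed

\section{Broadcast Network Analysis}
In Section~\ref{sec:two}, take $m=2$. The codes are then exactly the broadcast codes, and the extensions form the set $\mathscr{S}_{\text{BC}}(\omega)$. Subsections~\ref{sec:direct} and~\ref{sec:converse} give the two inclusions in Theorem~\ref{thm:bc}. \qed

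\section{Summary and Discussion}
We have derived the three capacity theorems of \cite{NP} by one argument, which cites no coding or covering theorem. In the direct part, noncommutativity is handled by the single comparison $\lambda_y(\Delta)\leq\lambda_y(\rho)$, and the same lemma serves for both the classical and the quantum covering steps. In the converse, one entropy continuity estimate suffices. Compactness then supplies an extension whose marginal is exactly $\omega$, a step that is left implicit in \cite{NP}.

The bound \eqref{eq:oneshot} depends only on the spectra of the states and of their average. This is the source of its simplicity, and it is enough for the capacity region. It does not replace the finer results on resolvability, such as the error exponents of \cite{CG}, the second-order rates of \cite{SGC}, or the bound for general channel sequences in \cite{Ogawa}.

\end{document}
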